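# Cooperative inference among three agents is undecidable

Claude

*Autonomous unpublished manuscript*

## Abstract

Cooperative inference between a teacher and a learner is computed by Sinkhorn iteration, which converges to a stable pair on every matrix. We show that with a third agent the same iteration is a universal computer. No algorithm decides whether Sinkhorn iteration on a given $n\times n\times n$ tensor of zeros and ones, with uniform priors, converges to a stable triple or approaches a cycle of any length. The iteration can also imitate any continuous dynamical system on a cube, and its long-run communication effectiveness cannot be estimated by any algorithm. The undecidability results apply to iterative proportional fitting and to the MART and OSEM algorithms of tomography.

## 1 Introduction

Cooperative inference describes a teacher and a learner who each reason about the other. Their recursion alternately normalizes the rows and columns of a matrix (Yang et al., 2018). Wang, Paranamana and Shafto (2019) proved that it converges to a stable pair for every finite model. For square models they also showed that the limit is determined by cross ratios, that it is stable under perturbation, and that its effectiveness can be bounded without running the iteration.

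Suppose a third agent holds a prior on a third variable, such as the context of the exchange. The model is then a tensor, normalized along three directions in turn. This is also iterative proportional fitting for three-way tables. It converges when the priors are compatible with the zeros of the model (Csiszár, 1975). In the remaining cases one would like a criterion for convergence and a description of the limit, as there are for matrices. We prove that no effective criterion exists.

The paper makes four contributions. (a) Section 3 shows that three-way Sinkhorn iteration exactly executes a class of arithmetic networks. (b) Section 4 deduces that it imitates every continuous dynamical system on a cube. (c) Section 5 proves the main result, that convergence is undecidable. (d) Section 6 shows that long-run effectiveness cannot be approximated. Section 7 discusses related work and Section 8 concludes.

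## 2 Overview and Background

Tensors are three-way and non-negative, and have no zero slice. A *slice in direction $a$* consists of the entries with a given $a$-th index. The *pattern* of a tensor is the set of its positive entries.

**Definition 1.** Give each slice a positive number, its **prior**. A **round** of **Sinkhorn iteration** (**SK**) rescales every slice in direction 1 so that its sum equals its prior, and then does the same in directions 2 and 3. Write $\mathbf M^t$ for the result of $t$ rounds on $\mathbf M$. SK **converges** if $\mathbf M^t$ has a limit. It **approaches a cycle** if $\mathbf M^{kt}$ has a limit as $t\to\infty$ for some $k\ge1$.

Multiplying the priors of one direction by a constant changes the iterates only by a constant, so priors need not sum to one.

After the first normalization, every rescaling factor is at least the smallest prior divided by the largest total of priors. Hence slice sums stay away from zero, and normalization is continuous at every limit point. Convergence therefore means that the three phases of a round tend to a **stable triple**, in which each tensor normalizes to the next. The three tensors may differ.

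**Example 2.** Take priors $(1,696,1)$, $(35000,14,1050)$ and $(78,1050,1)$. Let the only positive entries be $(m_{111},m_{112},m_{221},m_{332},m_{213})$. One round exchanges $(75,525,3,525,1)$ and $(50,150,28,900,1)$. Here SK approaches a cycle without converging.

**Definition 3.** Read the three indices as data, concept and context, and write $+$ for summation over an index. The **cooperative index** of $\mathbf M$ is
$$\mathrm{CI}(\mathbf M)=\sum_{d,h}\frac{m_{dh+}^2}{m_{d++}\,m_{+++}}.$$

This is the probability that a learner who samples from the posterior given the data recovers the concept. For a doubly stochastic matrix with a single context, it is the index of Yang et al. (2018).

Rational entries and priors are no more general than binary entries and unit priors. (Proofs not given in the text are in the Supplemental Material.)

**Lemma 4.** *From a rational tensor $\mathbf M$ with rational priors, one can compute a cubic 0/1 tensor $\widetilde{\mathbf M}$ with all priors 1 and the following property. For $t\ge1$, each positive entry of $\widetilde{\mathbf M}^t$ is a fixed, computable, positive multiple of a fixed entry of $\mathbf M^t$, and every positive entry of $\mathbf M^t$ is represented. The same can be achieved when lines of $\widetilde{\mathbf M}$ are normalized instead of slices.*

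## 3 Networks inside tensors

**Definition 5.** A **ratio network** has finitely many ordered units. Its parameters are $\alpha_i,\beta_i,\gamma_i,\epsilon_i>0$ and $a_{ij},b_{ij}\ge0$, with $a_{ij}=0$ unless $j<i$. Unit $i$ has a state $z_i>0$ and an output $y_i=z_i/(1+\epsilon_iz_i)$. All units update simultaneously by
$$z_i'=\alpha_i+\frac{\beta_i+(1+\epsilon_iz_i)A_i}{\gamma_i+B_i},\qquad A_i=\sum_ja_{ij}y_j,\quad B_i=\sum_jb_{ij}y_j. \tag{1}$$

Feedback through denominators is unrestricted.

**Proposition 6.** *For every ratio network there are a pattern, priors, and tensors $\mathbf M(z)$ with that pattern, such that one round sends $\mathbf M(z)$ to $\mathbf M(z')$. Rational parameters and states give rational priors and tensors.*

*Proof.* Starting from the last unit, choose positive integers $\sigma_i$ with
$$\sum_{k>i}\sigma_ka_{ki}+\sum_kb_{ki}<\sigma_i\beta_i\epsilon_i .$$
Unit $i$ has slices $\mathcal N_i,\mathcal D_i$ in direction 1, $\mathcal Q_i$ in direction 2, and $\mathcal O_i$ in direction 3. Its entries are listed below. "Own" means a slice containing no other positive entry.

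| Entry | Slices | Value in $\mathbf M(z)$ |
|---|---|---|
| memory $m_i$ | $\mathcal N_i,\ \mathcal Q_i,\ \mathcal O_i$ | $\sigma_i\beta_i/(1+\epsilon_iz_i)$ |
| relay $r_i$ | $\mathcal D_i,\ \mathcal Q_i$, own | $\gamma_i$ |
| wire of weight $\omega=\sigma_ka_{ki}$, if positive | $\mathcal N_k$, own, $\mathcal O_i$ | $\omega y_i$ |
| wire of weight $\omega=b_{ki}$, if positive | $\mathcal D_k$, own, $\mathcal O_i$ | $\omega y_i$ |
| slack wire of weight $\omega$ | own, own, $\mathcal O_i$ | $\omega y_i$ |

The slack weight is chosen so that the weights in $\mathcal O_i$ sum to $\sigma_i\beta_i\epsilon_i$. The priors of $\mathcal N_i,\mathcal D_i,\mathcal Q_i,\mathcal O_i$ are, respectively,
$$1,\qquad \frac{\beta_i}{\alpha_i\gamma_i},\qquad \frac{\sigma_i\beta_i}{\alpha_i},\qquad \sigma_i\beta_i .$$
Own slices have prior $1$ in direction 1, $\omega$ in direction 2, and $\gamma_i$ in direction 3.

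The slices $\mathcal N_i$ and $\mathcal D_i$ have sums $m_i+\sigma_iA_i$ and $\gamma_i+B_i$. So normalizing direction 1 gives
$$m_i=\frac{\beta_i}{\beta_i+(1+\epsilon_iz_i)A_i},\qquad r_i=\frac{\beta_i}{\alpha_i(\gamma_i+B_i)},\qquad 1+\frac{r_i}{m_i}=\frac{z_i'}{\alpha_i}.$$
Normalizing direction 2 gives $m_i=\sigma_i\beta_i/z_i'$ and resets each wire to its weight. Now $\mathcal O_i$ has sum $\sigma_i\beta_i(1/z_i'+\epsilon_i)=\sigma_i\beta_i/y_i'$. Normalizing direction 3 multiplies $\mathcal O_i$ by $y_i'$ and resets $r_i$ to $\gamma_i$. The result is $\mathbf M(z')$. $\square$

**Remark 7.** The last two steps show that one round sends *any* tensor with this pattern to some $\mathbf M(z)$, with $z$ depending continuously on the tensor. Moreover, any two tensors with this pattern differ by a rescaling of slices: use $\mathcal Q_i$ to match $m_i$, and own slices to match the other entries.

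## 4 Universality and sensitivity

### 4.1 Averaging circuits

An **ideal unit** follows $y(t+1)=(\beta+A(t))/(\gamma+B(t))$. Here $\beta,\gamma\ge0$, the forms $A,B$ are as in (1), and neither numerator nor denominator is identically zero. Its **$\epsilon$-version** is the unit (1) with parameters $(\alpha_i,\beta_i,\gamma_i,\epsilon_i)=(\epsilon,\beta+\epsilon,\gamma+\epsilon,\epsilon)$.

Let $v_a(t)$ be finitely many positive input signals. Take finitely many monomials in delayed inputs, each of the form
$$w_c(t)=\kappa\prod_{l=1}^{D'}v_{a_l}(t-j_l),\qquad \kappa\in\mathbb Q_{>0},\quad j_l\ge0,\quad 0\le D'\le D.$$
Their **averaging circuit** consists of the following ideal units, in this order.

1. *Delay lines.* Set $g_{a,1}(t+1)=1/v_a(t)$ and $g_{a,j+1}(t+1)=g_{a,j}(t)$, as far as needed. Thus $g_{a,j}(t)=1/v_a(t-j)$.
2. *A chain for each $c$.* Set $\pi_{c,0}(t+1)=\kappa$ and $\pi_{c,l}(t+1)=\pi_{c,l-1}(t)/g_{a_l,j_l+l}(t)$ for $1\le l\le D$, with denominator 1 when $l>D'$. The last unit $\pi_c=\pi_{c,D}$ satisfies $\pi_c(t+D+1)=w_c(t)$.
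3. *Outputs.* Each has the form $o(t+1)=\sum_ca_c\pi_c(t)/\sum_c\pi_c(t)$, with its own coefficients $a_c>0$.

With latency $L=D+2$, each output satisfies
$$o(t+L)=\frac{\sum_ca_cw_c(t)}{\sum_cw_c(t)}. \tag{2}$$
Inputs occur only in denominators. We may therefore feed the outputs back as inputs, and the $\epsilon$-version is then a ratio network.

### 4.2 Arbitrary dynamics

**Theorem 8.** *Let $F:[1,2]^\ell\to(1,2)^\ell$ be continuous and let $\delta>0$. There are a pattern, rational priors, an integer $L$, a compact path-connected set $\mathcal Z$ of tensors with that pattern, and a surjection $x:\mathcal Z\to[1,2]^\ell$, such that:*

1. *each coordinate of $x$ is a fixed multiple of one entry;*
2. *one round maps a neighborhood of $\mathcal Z$, within the pattern, into $\mathcal Z$;*
3. *$\|x(\mathbf M^L)-F(x(\mathbf M))\|_\infty<\delta$ for all $\mathbf M\in\mathcal Z$.*

*Proof.* Write $F$ in the variables $x_a/(1+x_a)\in[\frac12,\frac23]$, and extend it to $[0,1]^\ell$ by clamping each variable. Its Bernstein polynomial of order $k$ has the form (2), with
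$$w_c=\prod_a\binom k{c_a}x_a^{c_a},\qquad c\in\{0,\dots,k\}^\ell,$$
and with values of $F$ as coefficients. For large $k$, after rounding the coefficients to rationals in $(1,2)$, it is within $\delta/2$ of $F$. Build its averaging circuit and feed the outputs back.

Assign the interval $[1,2]$ to each output unit. To each other unit, in order, assign a compact interval in $(0,\infty)$ whose interior contains every value of its formula on the intervals already assigned. The outputs are averages of numbers in $(1,2)$. So the ideal update maps the product $Y$ of these intervals into its interior. After $L$ updates the outputs are given by (2), whatever the initial values of the other units.

In the coordinates $y$, the $\epsilon$-version converges uniformly on $Y$ to the ideal update. For small rational $\epsilon$ it therefore maps $Y$ into its interior, and its $L$-th iterate is within $\delta/2$ of the ideal one. Let $\mathcal Z$ be the image of $Y$ under Proposition 6, and read $x$ from the slack wires of the outputs. Part 2 follows from Remark 7. $\square$

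**Corollary 9.** *There are a pattern, priors, an entry, an integer $L$ and disjoint compact intervals $I_0,I_1$ with the following property. For every binary sequence $(b_k)$, some tensor with that pattern has this entry in $I_{b_k}$ after $kL$ rounds, for all $k$.*

*Proof.* Use Theorem 8 with $\ell=1$, $\delta=0.05$, $F(1.2)=F(1.8)=1.1$ and $F(1.4)=F(1.6)=1.9$. In the scale of $x$, take $I_0=[1.2,1.4]$ and $I_1=[1.6,1.8]$. A path in $\mathcal Z$ along which $x$ crosses $[1.2,1.8]$ has a subpath on which $x$ stays in $I_b$ and joins its endpoints. After $L$ rounds, that subpath again crosses $[1.2,1.8]$. Repeat, and intersect the nested compact parameter intervals. $\square$

All these tensors are rescalings of one another, by Remark 7. For square matrices with a positive diagonal, rescaling never changes the limit. With three agents it can select any of uncountably many futures.

## 5 Undecidability of convergence

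Theorem 8 has fixed precision, so it cannot by itself follow an unbounded computation. We store counters in the logarithms of very small entries. The main task is to keep their accumulated error bounded over arbitrarily long runs.

### 5.1 A counter machine

A FRACTRAN program is a finite list of positive fractions. It repeatedly multiplies a positive integer $n$ by the first fraction that gives an integer, and halts if there is none. There is a program whose set of halting inputs is undecidable (Conway, 1987).

Fix such a program. Multiply every fraction by a prime dividing no denominator. This preserves halting and makes every infinite run unbounded. Let $p$ be the product of the denominators. The residue $r$ of $n$ modulo $p$ determines whether the program halts and, if not, which fraction $\phi_r$ it applies.

Our machine has two rational counters $e_1,e_2$. Its states are $U_r$ for $r\in\mathbb Z_p$, which *watch* $e_1$, and $V_r$ for non-halting $r$, which watch $e_2$. A **situation** $s$ is a state together with the sign of the watched counter. One step sets $e_i\leftarrow\max(e_i,0)+\mu_i(s)$ and changes state as follows.

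| Situation $s$ | Next state | $(\mu_1,\mu_2)$ |
|---|---|---|
| $(U_r,+)$ | $U_{r+1}$ | $(-2,2)$ |
| $(U_r,-)$ | $V_r$, or none if $r$ is halting | $(1,-2)$ |
| $(V_r,+)$ | $V_r$ | $(2\phi_r,-2)$ |
| $(V_r,-)$ | $U_0$ | $(-2,1)$ |

On input $n$, start at $(U_0;2n-1,1)$. With $r=n\bmod p$, the machine passes through
$$(U_r;-1,2n+1),\quad(V_r;1,2n-1),\quad(V_r;2\phi_rn+1,-1),\quad(U_0;2\phi_rn-1,1),$$
unless it halts after the first of these. So it halts exactly when the program does.

A **stage** is a maximal run of $+$ situations together with the $-$ situation that ends it. We use three facts.

* Each counter is always $-1$ or at least $1$.
* Each counter equals $-1$ once in every two stages.
* Within a stage, each counter follows an arithmetic progression whose difference has absolute value at least $1/p$.

### 5.2 Encoding

Choose an integer $R\ge2$ with all $\mu_i(s)\in[-2,R]$. Put $N=R+4$, $D=3N$ and $L=D+2$. Let $H$ be the $p$-th power of a large integer. Constants $C$ and $O(\cdot)$ depend only on the program, never on $H$, $\epsilon$ or the input.

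The inputs $v$ are a signal $x_q$ for each state $q$ and two flags $f_1,f_2$. They range over the box
$$K:\qquad \tfrac12\le x_q\le2H^3,\qquad \tfrac14H^{-2}\le f_i\le1 .$$
One machine step takes $L$ rounds. State $q$ at step $k$ is marked by a **token** $x_q(kL)\approx H^3$, and all other state signals are near 1.

If $q$ watches counter $i$, set $u_{q,+}=Hx_qf_i^2$ and $u_{q,-}=x_q$. A **case** is either a pair $(s,j)$ with $0\le j<L$, or the idle case $\varnothing$. Build the averaging circuit with monomials
$$w_{s,j}(t)=u_s(t-j)^N,\qquad w_\varnothing=H^{2N}.$$
Its outputs are the signals $x_q$ and two multipliers $\lambda_1,\lambda_2$. Each output has a **target** $\tau_c$ in each case $c$.

| Case | Target of $x_q$ | Target of $\lambda_i$ |
|---|---|---|
| $(s,0)$ | $H^3$ if $q$ follows $s$, otherwise $1$ | $H^{\mu_i(s)}$ |
| $(s,j)$ with $j\ge1$ | $1$ | $1$ |
| $\varnothing$ | $1$ | $H$ |

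Take the $\epsilon$-version, except that the two multiplier units get $\epsilon_i=1$. Call their states $\xi_i$. By (1),
$$\xi_i(t)=\lambda_i(t)\bigl(1+\xi_i(t-1)\bigr)+\eta(t), \tag{3}$$
where
$$\lambda_i(t)=\frac{\sum_ca_c\pi_c(t-1)}{\epsilon+\sum_c\pi_c(t-1)},\qquad \eta(t)=\epsilon+\frac{\epsilon}{\epsilon+\sum_c\pi_c(t-1)}.$$
Feeding back the $x_q$ and the outputs $f_i=\xi_i/(1+\xi_i)$ gives a ratio network.

We first analyze the circuit without feedback. The **past** at time $t$ is $(v(t-1),v(t-2),\dots)\in K^{\mathbb N}$. Pasts carry the metric
$$\operatorname{dist}(P,P')=\sum_{l\ge1}2^{-l}\|\log P_l-\log P'_l\|_\infty .$$
For small $\epsilon$, the multipliers and all states except $\xi_1,\xi_2$ are functions of the past (Lemma A.1). Case $c$ **rules** the past at $t$ if
$$w_{c'}(t-L)\le H^{-R-3}\,w_c(t-L)\qquad\text{for all }c'\ne c .$$

**Lemma 10.** *Let $H$ be large, and consider the state signals at times in $(t-2L,t-L]$. If all are at most 2, then $\varnothing$ rules at $t$. Suppose instead that the only exception is $x_q(t-L-j)\ge H^3/2$, and let $f$ be the flag watched by $q$ at that time. Then $((q,+),j)$ rules if $f\ge1/2$, and $((q,-),j)$ rules if $f\le2L/H$.*

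*Proof.* Compare the $N$-th roots of the monomials. In the three alternatives, the claimed one is at least $H^2$, $H^4/8$ and $H^3/2$, respectively. All others are $O(H)$, $O(H^3)$ and $O(H^2)$, respectively. Finally, $(C/H)^N\le H^{-R-3}$ for large $H$. $\square$

The $+$ transitions form cycles: one through all the $U_r$, and one at each $V_r$. Each cycle defines a periodic two-sided input, which we call a **loop**. In a loop, tokens of height exactly $H^3$ follow the cycle at times $kL$, and every other signal, including the flags, equals 1. The constant input $1$ is also a loop.

Call $((q,+),j)$ and $\varnothing$ the **loop cases**. Each loop case $c$ rules exactly one past occurring in a loop, denoted $P_c$. The next proposition removes all error on the loops.

**Proposition 11.** *For large $H$, there are a rational $\epsilon\in(0,H^{-3})$ and positive rational output coefficients such that each $\pi_c$ is within a factor 2 of its ideal value, and each output $\Psi\in\{x_q,\lambda_1,\lambda_2\}$ satisfies:*

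1. *$\frac12\min_c\tau_c\le\Psi(P)\le2\max_c\tau_c$ for every past $P$;*
2. *$|\log(\Psi(P)/\tau_c)|\le C/H$ if $c$ rules $P$;*
3. *$|\log(\Psi(P)/\tau_c)|\le(C/H)\operatorname{dist}(P,P_c)$ if a loop case $c$ rules $P$.*

### 5.3 The simulation

Let $s_k$ and $e_i(k)$, for $k\ge0$, describe the machine on input $n$. For $t\le0$, let $v(t)$ be the $U$-loop with its token at $U_0$ at time 0. Put $\xi_i(0)=LH^{e_i(0)}$. For $t\ge1$, compute $\xi_i(t)$ from (3), set $f_i=\xi_i/(1+\xi_i)$, and compute all other units from the past.

By Proposition 11(1), the inputs stay in $K$. From time 1 on, this is an orbit of the ratio network. Its state at time 1 is rational by Lemma A.1. Only $\xi_1(1)$ depends on $n$, and it is computable from $n$.

The **expected case** at time $t=(k+1)L+j$, with $0\le j<L$, is $c(t)=(s_k,j)$, where $s_{-1}=(U_{-1},+)$. If the machine has no step $k$ because it has halted, put $c(t)=\varnothing$.

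**Proposition 12.** *If $H$ is large, the following hold for every input. The case $c(t)$ rules at every $t\ge1$, and at every step $k$ of the machine,*
$$\tfrac12\le\frac{\xi_i(kL)}{LH^{e_i(k)}}\le2 . \tag{4}$$
*If the machine halts, then $\xi_i(t)\to\infty$ and $v(t)\to(1,\dots,1)$.*

We can now prove the main theorem.

**Theorem 13.** *There are a fixed pattern, fixed rational priors, a fixed entry, and a computable sequence of rational tensors $\mathbf M_n$ with that pattern, such that:*

1. *if the program halts on $n$, then SK on $\mathbf M_n$ converges to a stable triple and the entry tends to zero;*
2. *otherwise SK on $\mathbf M_n$ approaches no cycle and the entry does not tend to zero.*

*Proof.* Fix $H$, $\epsilon$ and the coefficients once, independently of $n$. Let $\mathbf M_n$ be the tensor that Proposition 6 assigns to the state at time 1. The entry is the memory of the first counter, which equals $m/(1+\xi_1)$ for a constant $m>0$.

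Suppose the machine halts. Then the past tends to $P_\varnothing$, so every state other than $\xi_1,\xi_2$ converges. The counters' outputs tend to 1 and their memories tend to 0. Hence every entry converges.

Suppose it does not halt. By (4), $\xi_1\le1$ at the end of each of infinitely many $U$-stages. In the earlier rounds of such a stage, $\xi_1\ge H/C\ge3$. This follows from (3) and (4), because $\lambda_1\ge1/2$ between multiples of $L$. The stage lengths are unbounded. So the entry is at least $m/2$ infinitely often, and at most $m/4$ on arbitrarily long intervals. Such a sequence is not asymptotically periodic. $\square$

**Corollary 14.** *For cubic 0/1 tensors with unit priors, each of the following is undecidable:*

1. *whether SK converges;*
2. *whether SK approaches a cycle;*
3. *whether a given entry tends to zero.*

*Moreover, no computable function of the size and of $\delta$ bounds the time after which every convergent instance stays within $\delta$ of its limit. All these statements also hold for normalization of lines.*

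*Proof.* The three claims follow from Theorem 13 and Lemma 4. At each step $k\ge1$ of the machine, the token makes a slack wire jump by at least a computable amount. A computable settling time would therefore bound the length of every halting run, which would decide halting. $\square$

For a matrix, the surviving entries are the maximum partial pattern of Wang et al. (2019), which depends only on the zeros. By part 3, the surviving entries of a tensor cannot be computed.

## 6 No computable estimate for CI

**Proposition 15.** *For every $\delta>0$, the tensors of Theorem 13 can be chosen so that $\limsup_t\mathrm{CI}(\mathbf M_n^t)\le\delta$ if the program halts on $n$, and $\liminf_t\mathrm{CI}(\mathbf M_n^t)\ge1-\delta$ otherwise.*

*Proof.* Add a first unit, numbered 0 and read by no unit, with
$$A_0=0,\qquad B_0=\sum_{c\neq\varnothing}\pi_c,\qquad(\alpha_0,\beta_0,\gamma_0,\epsilon_0)=(1/H,\,H^{2N},\,1,\,1).$$
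Start it at any positive rational state. Take $\sigma_0$ so large that $\mathcal O_0$ holds at least a fraction $1-\delta/3$ of the mass after each round. Split its slack wire, of weight $\omega$, into $J\ge3/\delta$ equal entries. These share one data slice, and each has its own concept slice with prior $\omega/J$. The splitting does not change the dynamics.

If the machine never halts, then $B_0\ge H^{3N}/C$ at all times, so $z_0\le C/H$ after the first update. For large $H$, the entry $m_0$ then holds at least a fraction $1-\delta$ of the mass. It is alone in its data slice, so $\mathrm{CI}\ge1-\delta$.

If the machine halts, then eventually $B_0\le CH^N$ and $z_0\ge H/C$. The split wire contributes at most $1/J$ to CI. The other data slices contribute at most their share of the mass, which is at most $2\delta/3$ for large $H$. $\square$

Thus no algorithm estimates long-run effectiveness to within any fixed error below $1/2$.

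## 7 Connections to other work

**Iterative proportional fitting.** For matrices with arbitrary priors, the even and odd iterates converge (Gietl and Reffel, 2013). Their limits are described by Aas (2014), Brossard and Leuridan (2016), and Baradat and Ventre (2022). So three is the smallest number of directions for which our results can hold. Cycling with several inconsistent margins is discussed by Vomlel (1999). Asci and Piccioni (2003) prove convergence to a stable triple for a symmetric family of $2\times2\times2$ problems. The line version of Corollary 14 concerns the same procedure, in which all three two-way margins are fitted.

**Tomography.** Regard the positive entries as unknowns and the slices as linear equations. A round of SK is then a sweep of MART (Gordon et al., 1970). It is also a sweep of OSEM (Hudson and Larkin, 1994) with three balanced subsets. Byrne (2008) records the existence of limit cycles for inconsistent MART as an open question. By Corollary 14, their existence is undecidable, even for 0/1 systems whose right-hand side and starting vector are all ones. In contrast, cyclic Euclidean projections onto compact convex sets always converge to a cycle (Gubin et al., 1967).

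**Universality.** De Loera and Onn (2006) showed that three-way transportation polytopes represent all rational polytopes. Their result concerns the feasible set, whereas ours concerns the iteration.

Reduction from machines is a standard route to undecidable dynamics. Examples include saturated linear systems (Blondel et al., 2001) and the Skorokhod problem (Gamarnik and Katz, 2015), whose reflection at zero resembles our counter update. Those systems are piecewise linear, so they can branch exactly. Koiran and Moore (1999) obtain exact branching from trigonometric functions on an unbounded domain. A round of SK is a rational map without poles on a compact invariant set, so neither device is available. Propositions 11 and 12 take their place. The treatment of units as functions of a fading past follows Boyd and Chua (1985).

## 8 Conclusion

With three agents, Sinkhorn iteration can imitate arbitrary dynamics and carry out arbitrary computations. Its convergence, its surviving entries and its long-run effectiveness are all uncomputable. An effective theory of cooperation among several agents must therefore restrict the models or change the update.

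Zeros are necessary in our constructions, since positive tensors converge under slice normalization by Csiszár's theorem. The tensors are large, and Theorem 13 uses exact priors. It remains open how small an undecidable pattern can be, and whether undecidability survives perturbation of the priors.

## A Supplemental Material

**Proof of Lemma 4.** Rescale the priors to positive integers $a_i,b_j,c_k$ with a common total. Replace each index by as many copies as its prior, and give each copy of $m_{ijk}$ the value $m_{ijk}/(a_ib_jc_k)$. The sum of a copied slice is the old sum divided by its prior. So this operation commutes with normalization when the new priors are 1.

Multiply the resulting cubic tensor by a constant so that its entries $m'_{ijk}$ are integers, all at most some $T$. Replace each entry by a block indexed by $\mathbb Z_T^3$, with a one at $(u,v,w)$ exactly when $(u+v+w)\bmod T<m'_{ijk}$. Every slice of that block contains $Tm'_{ijk}$ ones. By induction, when the old entry has been normalized to $X_{ijk}$, every positive entry in its block equals $X_{ijk}/(Tm'_{ijk})$.

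For lines, start from this binary tensor $(\tilde m_{ijk})$, indexed by $\mathbb Z_n^3$. Index a new tensor by pairs $x=(x_2,x_3)$, $y=(y_1,y_3)$ and $z=(z_1,z_2)$, with entry $\tilde m_{y_1+z_1,\;x_2+z_2,\;x_3+y_3}$. Each line of the new tensor lists exactly one slice of the old one, in the same direction. So the normalizations correspond. $\square$

**Lemma A.1.** *Consider an averaging circuit without feedback, with inputs in a compact box $K$ of positive vectors. Let $\mathrm{Lip}$ be the Banach algebra of Lipschitz functions of the past, normed by supremum plus Lipschitz constant. For small $\epsilon$, the following hold for the $\epsilon$-version.*

1. *Every two-sided input has exactly one bounded positive run. Each state and output is given by an element of $\mathrm{Lip}$.*
2. *As $\epsilon\to0$, the logarithm of each unit's output converges in $\mathrm{Lip}$ to its ideal counterpart. So does the logarithm of each multiplier in (3). This remains true if the output coefficients vary with $\epsilon$ and converge to positive limits.*
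3. *If the parameters are rational and the input is rational and periodic, so is the run.*

*Proof.* Let $S$ be the delay operator, $(SZ)(P_1,P_2,\dots)=Z(P_2,P_3,\dots)$. It has norm at most 2 on $\mathrm{Lip}$. We argue by induction along the units.

Equation (1) for the next unit has the form
$$Z=G_0+\epsilon\,G_1\cdot SZ,$$
where $G_0>0$ and $G_1\ge0$ are built from inputs and earlier outputs. The ideal denominator is bounded away from zero. Hence $G_0$ and $G_1$ converge in $\mathrm{Lip}$, and the limit of $G_0$ is the ideal output.

Once $2\epsilon\|G_1\|<1$, the Neumann series gives a positive solution $Z$, which has the same limit as $G_0$. So does the output $Z/(1+\epsilon Z)$. This limit is bounded away from zero, so the logarithms converge too. The multipliers are quotients of functions already shown to converge.

On a given input, the recurrence for one unit is affine with slope uniformly below 1. Its bounded two-sided solution is therefore unique. For rational periodic data, this solution is periodic and solves a nonsingular rational linear system. $\square$

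**Proof of Proposition 11.** Treat each output separately. Its targets differ by factors of at most $H^{R+2}$. Set $a_c=\tau_c$ for cases that are not loop cases. We choose the remaining coefficients so that
$$\Psi(P_c)=\tau_c\qquad\text{for every loop case }c. \tag{5}$$

On each loop, the values of the $\pi_{c'}$ are rational and do not depend on the coefficients. So for a multiplier, (5) is a square rational linear system.

For $x_q$, let $x_q^*$ be its prescribed signal on a loop, and put $z^*=x_q^*/(1-\epsilon x_q^*)$. Impose
$$z^*(t)=\epsilon+\frac{\epsilon+(1+\epsilon z^*(t-1))\sum_{c'}a_{c'}\pi_{c'}(t-1)}{\epsilon+\sum_{c'}\pi_{c'}(t-1)} .$$
This is again one rational linear equation for each loop case. When these equations hold, $z^*$ is the unique bounded run of the unit. Since $x_q^*(t)=\tau_c$ whenever the past at $t$ is $P_c$, this gives (5).

As $\epsilon\to0$, either system converges to
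$$\sum_{c'}W_{cc'}a_{c'}=\tau_c,$$
where $W_{cc'}$ is the share of $w_{c'}$ in the sum of all monomials at $P_c$. Since $c$ rules $P_c$, we have $W_{cc'}\tau_{c'}/\tau_c\le1/H$ for $c'\ne c$. In the unknowns $a_c/\tau_c$, the limit system thus has matrix $I+O(1/H)$ and right-hand side $1+O(1/H)$. Its unique solution is $a_c^0=\tau_c(1+O(1/H))$. For small rational $\epsilon$, the exact system therefore has a positive rational solution, which converges to $a^0$.

The ideal output $\Psi^0$ with coefficients $a^0$ satisfies
$$\log\Psi^0=\log\sum_{c'}a^0_{c'}w_{c'}-\log\sum_{c'}w_{c'} .$$
Where $c$ rules, its term carries all but a fraction $O(1/H)$ of each sum. So $\log\Psi^0=\log\tau_c+O(1/H)$ there.

In logarithmic coordinates, the gradient of each logarithm on the right is a weighted average of the monomials' exponent vectors. Where $c$ rules, both averages are within $O(1/H)$ of the exponent vector of $w_c$. Hence $\log\Psi^0$ has gradient $O(1/H)$. The set ruled by $c$ is convex in these coordinates, and $\Psi^0$ depends only on the last $2L$ times. So $\log\Psi^0$ is $(C/H)$-Lipschitz on that set.

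By Lemma A.1, choose $\epsilon$ so small that $\|\log\Psi-\log\Psi^0\|_{\mathrm{Lip}}\le1/H$ for every output, and each $\pi_c$ is within a factor 2 of its ideal value. Part 2 follows, and part 3 follows using (5). Part 1 holds because $\Psi^0$ is an average of the $a_c^0$. $\square$

**Proof of Proposition 12.** Define the errors
$$E(t)=\max_\Psi\Bigl|\log\frac{\Psi(t)}{\tau_{c(t)}}\Bigr|,\qquad \theta_i(k)=\log\frac{\xi_i(kL)}{LH^{e_i(k)}} .$$
We prove by induction on $k$ that $c(t)$ rules for $1\le t\le kL$, and that $|\theta_i(k')|\le\log2$ for $k'\le k$. This is true for $k=0$, where $\theta_i(0)=0$. Assume it for a step $k$ of the machine.

*Step 1: the expected cases rule for $L$ more rounds.* By Proposition 11(2), $E(t)\le C/H$ for $t\le kL$. So the tokens up to time $kL$ are the expected ones, and all other state signals are at most 2. By (4), the watched flag at each token is at least $1/2$ in a $+$ situation and at most $2L/H$ in a $-$ situation. At times $t\le0$ these statements hold by construction. Lemma 10 now shows that $c(t)$ rules for $t\le(k+1)L$. In particular, $E(t)\le C/H$ at those times.

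*Step 2: the total error in a stage is small.* Consider a stage with steps $k_1,\dots,k_2$. The arithmetic progressions of Section 5.1, together with $H^{1/p}\ge2$, give
$$\sum_{k'=k_1}^{k_2}H^{-|e_i(k')|}\le3/H. \tag{6}$$
We claim that
$$\sum E(t)\le\frac{C\log H}{H}, \tag{7}$$
where the sum runs over those $t\le(k+1)L$ whose expected case comes from this stage.

At most $L$ of these times come from the final $-$ situation, and they contribute at most $C/H$. The others form an interval $I$. Let $v^*$ be the loop whose tokens agree with the machine at steps $k_1,\dots,k_2$. Its past at $t\in I$ is $P_{c(t)}$. Put $\Delta(t)=\|\log v(t)-\log v^*(t)\|_\infty$. Both inputs lie in $K$, so $\Delta(t)\le C\log H$ at all times.

All but at most $2L+1$ times in $I$ satisfy $t<\min(k,k_2)L$. For these, both counters at step $\lfloor t/L\rfloor$ are at least 1, and
$$\Delta(t)\le E(t)+\sum_i\frac1{\xi_i(t)},\qquad \xi_i(t)\ge\frac{H^{e_i(\lfloor t/L\rfloor)}}C .$$
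The second bound uses (3), the induction hypothesis, and $\lambda_i\ge1/2$ between multiples of $L$. By (6), it follows that $\sum_I\Delta\le\sum_IE+C\log H$.

Proposition 11(3) now gives
$$\sum_{t\in I}E(t)\le\frac CH\sum_{t\in I}\sum_{l\ge1}2^{-l}\Delta(t-l)\le\frac CH\Bigl(\sum_{t\in I}E(t)+C\log H\Bigr).$$
In the double sum, each time in $I$ has total weight at most 1, and all times before $I$ together have weight at most 2. For large $H$ the first term on the right can be absorbed into the left. This proves (7), whatever the length of the stage.

*Step 3: the counters remain accurate.* Since $\pi_\varnothing\ge1$, we have $\eta\le2\epsilon$. Also $\lambda_i\ge H^{-2}/2$, so $\eta/\lambda_i\le4/H$. During the rounds $k'L<t\le(k'+1)L$, the target of $\lambda_i$ is 1, except in the last round, where it is $H^{\mu_i(s_{k'})}$. Unrolling (3) therefore gives, for $k'\le k$,
$$\xi_i((k'+1)L)=\exp(\chi)\,H^{\mu_i(s_{k'})}\bigl(\xi_i(k'L)+L+O(1/H)\bigr),$$
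where
$$|\chi|\le E_{k'}:=\sum_{k'L<t\le(k'+1)L}E(t).$$
Using $|\theta_i(k')|\le\log2$, we obtain
$$|\theta_i(k'+1)|\le\begin{cases}E_{k'}+C/H,&e_i(k')=-1,\\[2pt] |\theta_i(k')|+E_{k'}+CH^{-e_i(k')},&e_i(k')\ge1.\end{cases}$$
So a counter forgets its error whenever it reaches $-1$. Sum these inequalities from the last such step, or from step 0 if there is none. The sum involves boundedly many stages, and possibly the first $L-1$ rounds. By (6) and (7),
$$|\theta_i(k+1)|\le\frac{C\log H}H\le\log2$$
for large $H$. This completes the induction.

*Step 4: halting.* Suppose the machine halts. Its last situation creates no token. By Lemma 10, Proposition 11(2) and induction on $t$, the expected case continues to rule, and it is eventually $\varnothing$.

From then on $\lambda_i\ge H/2$, so $\xi_i\to\infty$ and $f_i\to1$. With $v^*\equiv1$, we get $\Delta(t)\le E(t)+o(1)$. Since $\Delta$ is bounded, Proposition 11(3) yields
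$$\limsup_t\Delta(t)\le\frac CH\limsup_t\Delta(t).$$
Hence $\Delta(t)\to0$. $\square$
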